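# Identification of the Cox model from terminal covariates with an unknown autonomous drift: exceptional baselines and a lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Cox model with $p$ temporal covariates that are recorded only at the event time. Zhang, Zhao and Zheng (2018) identify this model through a parametric drift and a moment condition on the unobserved initial covariates. We determine when both assumptions can be removed. Suppose that the covariates solve an unknown autonomous $C^2$ differential equation and start from an unknown positive $C^1$ density. Then every nonzero regression coefficient is identified, unless the baseline hazard is an exponential polynomial of order at most $2p+1$. Conversely, for every positive exponential polynomial of order $N$, we construct two models in dimension $N+2$ with that baseline, opposite coefficients and the same observed law. When the baseline is known, the first dimension in which identification can fail lies between $N-1$ and $N+2$. The construction also gives a lower bound for identified models. Let the baseline be known, positive, periodic and real analytic, but not a trigonometric polynomial. Over a class with dimension-free smoothness bounds, the sample size needed to learn the sign of one coefficient is then finite for every $p$, but at least exponential in $p$.

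## 1 Introduction

The proportional hazards model (Cox, 1972; Andersen and Gill, 1982) links an event time $T$ to a covariate process $Z(t)\in\mathbb R^p$ through the hazard

$$\lambda(t\mid Z)=\lambda(t)\exp\big(b^TZ(t)\big).\tag{1.1}$$

Partial likelihood estimates $b$ by comparing the subject who fails with the subjects still at risk. Hospital discharge files do not permit this comparison, because they report the accumulated charge only on the day of discharge. The data are independent copies of $(Z(T),T)$. The usual joint models, reviewed by Tsiatis and Davidian (2004), also rely on measurements made before the event.

Zhang, Zhao and Zheng (2018), hereafter ZZZ, proposed a full likelihood for such data, building on Zhang and Ringland (2017). Their density is the one generated when the covariates follow an ordinary differential equation from a random initial value. We study its autonomous version,

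$$Z'(t)=q\big(Z(t)\big),\qquad Z(0)\sim\pi .\tag{1.2}$$

The identification theorem of ZZZ, their Theorem 3.1, uses a parametric drift with prescribed behaviour at infinity, the normalization $\lambda(0)=1$, and the condition $E\exp(\xi^TZ(0))\ne1$ for $\xi\neq0$. For a density with full support and a finite moment generating function, the last condition says exactly that $EZ(0)=0$. It therefore requires knowing the mean of a variable that is never recorded.

Some restriction is needed, since the population at risk changes both because subjects move and because high-risk subjects leave. We show that a restriction on the baseline hazard alone is enough to separate these effects. An *exponential polynomial* is a real solution of a homogeneous linear differential equation with constant coefficients. Its *order* is the least order of such an equation, and we put $\operatorname{ord}(\lambda)=\infty$ for all other functions. Under the regularity conditions of Section 2, with $q$, $\pi$ and $\lambda$ all unknown, we prove the following dichotomy:

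> A baseline $\lambda$ guarantees identification of every nonzero coefficient, in every dimension and for every drift and initial density, if and only if $\lambda$ is not an exponential polynomial.

The constant, Gompertz and Gompertz–Makeham baselines are thus exceptional, while a step function with a jump is not. The number of covariates needed to destroy identification is linear in the order. Since smooth baselines are close to exponential polynomials of moderate order, we also obtain a lower bound on the sample size that grows faster than any power of $p$. It is exponential for periodic analytic baselines.

The closest work outside survival analysis concerns dynamics observed through population snapshots, whose ambiguities are discussed by Weinreb et al. (2018). Nguyen and Malysheva (2026) exploit the fact that one autonomous drift must explain all times. They obtain rank conditions for identification and also consider unknown growth rates. Yu and Li (2026) identify autonomous elliptic diffusions for a comeager set of initial densities. Like these authors, we begin by comparing two forward equations. In our problem, however, the density at risk is unobserved, and the conclusion holds for every admissible drift and initial density, with no rank or genericity assumption.

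Two classical ideas enter the proofs. The first is the characterization of exponential polynomials by their translates (Levi-Civita, 1913; Anselone and Korevaar, 1964). These functions play a similar role in finite-dimensional realizations of interest rate models (Björk and Svensson, 2001). The second is the deterministic thermostat of Hoover (1985) and Kusnezov, Bulgac and Bauer (1990), whose form we borrow for the drift in our construction.

Section 2 defines the model and an estimator. Section 3 states the results, Section 4 gives explicit examples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Estimation Procedure

### 2.1 Likelihood Function

Fix a follow-up horizon $\tau\in(0,\infty]$. A *model* in dimension $p$ is a quadruple $\Omega=(b,\lambda,q,\pi)$ with $b\in\mathbb R^p$ that satisfies the following conditions.

**A1.** The drift $q:\mathbb R^p\to\mathbb R^p$ is $C^2$, and its flow $\psi_t$ exists for all $t\in\mathbb R$.

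**A2.** The initial density $\pi$ is positive and $C^1$ on $\mathbb R^p$.

**A3.** The baseline $\lambda:[0,\tau)\to(0,\infty)$ is right-continuous and bounded on compact sets.

We observe $(Z(T),T)$ if $T<\tau$. Otherwise we learn only that no event occurred. Let $P_\Omega$ be the law of this observation, and write $e_b(z)=\exp(b^Tz)$. By Liouville's formula, the density of $P_\Omega$ on $\mathbb R^p\times[0,\tau)$ is

$$f(z,t)=\lambda(t)\,e_b(z)\,u(z,t),\tag{2.1}$$

where $u=e^\ell$ is the density at risk and

$$\ell(z,t)=\log\pi(\psi_{-t}z)-\int_0^t\big\{\operatorname{div}q(\psi_{r-t}z)+\lambda(r)e_b(\psi_{r-t}z)\big\}\,dr .\tag{2.2}$$

This is formula (1.6) of ZZZ for an autonomous drift. Note that $\int u(z,t)\,dz=P(T>t)>0$.

The coefficient of $\Omega$ is *identified* if every model with the same observed law has the same coefficient.

### 2.2 Minimum Distance Estimator

We say that $\Omega_k\to\Omega$ if $b_k\to b$, $\lambda_k\to\lambda$ in $L^1_{\rm loc}[0,\tau)$, $q_k\to q$ locally uniformly, and $\pi_k\to\pi$ in $L^1$. This convergence is metrizable.

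Let $\chi_1,\chi_2,\dots$ be compactly supported functions that are dense in the unit ball of $C_0(\mathbb R^p\times[0,\tau))$. Set them to zero when no event occurs. Then

$$\Delta(P,Q)=\sum_{j\ge1}2^{-j}\,|P\chi_j-Q\chi_j|$$

is a metric on observed laws.

Let $\Theta$ be a compact set of models, and let $\mathbb P_n$ be the empirical law of $n$ observations. Following Wolfowitz (1957), take $\hat\Omega=(\hat b,\hat\lambda,\hat q,\hat\pi)$ to be the first term of a fixed dense sequence in $\Theta$ for which

$$\Delta(P_{\hat\Omega},\mathbb P_n)\le\inf_{\Omega\in\Theta}\Delta(P_\Omega,\mathbb P_n)+1/n.\tag{2.3}$$

## 3 Large Sample Properties

### 3.1 Identification and Consistency

**Theorem 3.1.** *Let $\Omega=(b,\lambda,q,\pi)$ and $\tilde\Omega=(\tilde b,\tilde\lambda,\tilde q,\tilde\pi)$ be models in dimension $p$ with $P_\Omega=P_{\tilde\Omega}$. Then $(\tilde b,\tilde\lambda,\tilde\pi)=(b,\lambda,\pi)$ in each of the following cases:*

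1. *$b\ne0$ and $\operatorname{ord}(\lambda)>2p+1$;*
2. *$b=0$, and the density of $T$ on $[0,\tau)$ is not of the form $\rho_1e^{\rho_2}$ with exponential polynomials $\rho_1,\rho_2$;*
3. *$\tilde\lambda/\lambda$ is constant and $\operatorname{ord}(\lambda)>p+1$.*

In cases 1 and 2 the competing model is arbitrary. Case 3 applies when the baseline is known up to scale. The horizon $\tau$ may be arbitrarily short. We do not claim that the drift is identified.

**Theorem 3.2.** *Let $\Theta$ be a compact set of models, each of which falls under case 1 or case 2 of Theorem 3.1. Then for every $\varepsilon>0$ and $t<\tau$,*

$$\sup_{\Omega\in\Theta}P_\Omega^n\Big(|\hat b-b|+\int_0^t|\hat\lambda-\lambda|\ge\varepsilon\Big)\longrightarrow0 .$$

### 3.2 The Exceptional Baselines

Let $\rho$ be an exponential polynomial that is positive on $[0,\tau)$. Choose smooth maps $c,m:\mathbb R\to\mathbb R^N$ with

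$$\rho(s+r)=c(s)^Tm(r).\tag{3.1}$$

This is possible with $N=\operatorname{ord}(\rho)$. Take $c=(\rho,\rho',\dots,\rho^{(N-1)})$, and let $m$ list the solutions of the differential equation of $\rho$ whose initial data are the unit vectors.

Let $(\gamma,\rho,q^W,\pi^W)$ be any model in dimension $d\ge0$ with baseline $\rho$, and let $u^W$ be its density at risk. For $d=0$, read $\gamma^Tw=0$, $\pi^W=1$ and $u^W=\exp(-\int_0^t\rho)$. We add $N+2$ covariates and write

$$z=(x,v,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R^d .$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_N$ be the standard normal density on $\mathbb R^N$. For $\beta\in\mathbb R$ put

$$A_\beta(x)=\frac{\Phi(x+\beta)-\Phi(x)}{\phi(x+\beta)},\qquad B_\beta(x)=1-e^{\beta x+\beta^2/2}.$$

Define $\Omega_\beta=(b_\beta,\lambda_\beta,q_\beta,\pi_\beta)$ by

$$
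\begin{aligned}
b_\beta&=(\beta,0,0,\gamma),\qquad \lambda_\beta=e^{\beta^2/2}\rho,\\
q_\beta(z)&=\Big(e^{\gamma^Tw}A_\beta(x)\,c(v)^Ty,\ \ 1,\ \ e^{\gamma^Tw}B_\beta(x)\,c(v),\ \ q^W(w)\Big),\\
\pi_\beta(z)&=\phi(x+\beta)\,\phi(v)\,\phi_N\big(y-m(-v)\big)\,\pi^W(w).
\end{aligned}\tag{3.2}
$$

**Theorem 3.3.** *Every $\Omega_\beta$ satisfies A1–A3, and $P_{\Omega_\beta}$ does not depend on $\beta$.*

The pair $(v,y)$ acts as a noisy clock. Among subjects at risk at time $t$, the quantity $c(v)^Ty$ has mean $\rho(t)$. The drift of $x$ uses this reading to offset selection, and the drift of $y$ exactly cancels the effect of the noise in the reading.

At $\beta=0$ the added covariate processes are independent of the original covariates and of $T$. Even so, the data are compatible with every real coefficient for $x$. No variable selection procedure can therefore be consistent throughout this family.

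**Corollary 3.4.** *Let $\lambda$ satisfy A3, and put $N=\operatorname{ord}(\lambda)\le\infty$. Let $p^*$ be the least dimension in which some model with baseline $\lambda$ has a nonzero coefficient that is not identified. Define $p^{**}$ in the same way, with the competing model also required to have baseline $\lambda$. Then*

$$\frac{N-1}{2}\le p^*\le N+2,\qquad N-1\le p^{**}\le N+2 .$$

*In particular, both are infinite exactly when $\lambda$ is not an exponential polynomial.*

### 3.3 A Lower Bound for Identified Models

We now ask only for the sign of one coefficient. The baseline, the size of that coefficient and all other coefficients are known.

Fix $\lambda$, $\beta>0$ and $M\ge1$. Let $\mathcal R_p$ be the set of models in dimension $p$ with baseline $\lambda$, coefficient $(\pm\beta,0,\dots,0)$, $q\in C^3$ and $\log\pi\in C^2$, such that for all $z$ and $t$,

$$
\begin{aligned}
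\|\nabla^jq(z)\|&\le M(1+|z|)e^{\beta|z_1|}\quad(0\le j\le3), &\qquad |\psi_tz|&\le|z|+M(1+|t|),\\
\|\nabla^j\log\pi(z)\|&\le M(1+|z|)\quad(j=1,2), & E|Z(0)|^2&\le Mp .
\end{aligned}\tag{3.3}
$$

Here $\|\cdot\|$ is the Euclidean operator norm, and $M$ does not depend on $p$. Let $n_p$ be the least sample size for which some estimator $\check b_1$ satisfies

$$\sup_{\Omega\in\mathcal R_p}P_\Omega^n\big(\check b_1b_1\le0\big)\le\tfrac14 .$$

**Theorem 3.5.** *Let $\lambda$ be the restriction to $[0,\tau)$ of a positive periodic $C^\infty$ function, and suppose that $\operatorname{ord}(\lambda)=\infty$. Let $S_K$ be the Fourier partial sum of degree $K$ of that function. There is $M_0$, depending only on that function and on $\beta$, such that the following hold for every $M\ge M_0$.*

1. *$n_p<\infty$ for every $p$.*
2. *Let $p\ge3$ and $K=\lfloor(p-3)/2\rfloor$. If $S_K>0$ and $\delta_K:=\sup_{[0,\tau)}|\lambda/S_K-1|\le\frac12$, then*
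$$n_p\ge\frac1{8\delta_K^2}.$$
3. *$n_p$ grows faster than every power of $p$. If the periodic function is real analytic, then $n_p\ge e^{c_0p}$ for some $c_0>0$ and all large $p$.*

When $\tau<\infty$, every positive $C^\infty$ function on $[0,\tau]$ has a positive periodic $C^\infty$ extension. The superpolynomial bound thus covers all such baselines of infinite order.

## 4 Numerical Examples

All numbers in this section come from explicit formulas.

**Example 4.1 (one covariate with constant drift).** Take $\lambda(t)=e^t$ and the two models

$$b=\pm1,\qquad q\equiv\pm1,\qquad \pi_\pm(z)=C\exp(\mp z-\cosh z).$$

By symmetry the constant $C$ is the same in both. Formula (2.2) gives $u_\pm=C\exp(t\mp z-e^t\cosh z)$, so both models have

$$f(z,t)=C\exp(2t-e^t\cosh z).$$

The sign of $b$ can thus be lost with a constant drift and a known baseline satisfying $\lambda(0)=1$.

**Example 4.2 (the simulation design of ZZZ).** That design has $p=16$, $Z(0)\sim N(0,I)$ and $b=(1,1,-1,0,\dots,0)$. Its drift is constant, with equal entries in positions $4,8,12,16$. Its baseline is $\lambda(t)=(e^{10}+e^{-t})/(e^{10}+1)$.

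Put $x=(z_4-z_8)/\sqrt2$ and $y=1+(z_{12}-z_{16})/\sqrt2$, and let $w$ collect the remaining fourteen orthonormal coordinates. Apply (3.2) with

$$\rho\equiv\frac{e^{10}}{e^{10}+1},\qquad c\equiv\rho,\qquad m\equiv1 .$$

The coordinate $v$ can be dropped because $c$ and $m$ are constant. Now replace the baseline of $\Omega_\beta$ by $e^{\beta^2/2}\lambda$. At $\beta=0$ this is exactly the design of ZZZ. For general $\beta$, the coefficients of $z_4$ and $z_8$ are $\pm\beta/\sqrt2$.

Since $|\lambda/\rho-1|\le e^{-10}$, Theorem 3.3 and Lemma A.3 below bound the total variation distance between the two laws of the sample by $\sqrt{2n}\,e^{-10}$, for every $\beta$. At $n=800$, the larger sample size used by ZZZ, no test of $\beta=0$ has power exceeding its size by more than $0.002$. These alternatives lie outside the model fitted by ZZZ, so the selection accuracy reported there depends on the restrictions of that model.

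**Example 4.3 (a periodic baseline).** Let

$$\lambda(t)=\frac4{5-3\cos t}=1+2\sum_{k\ge1}3^{-k}\cos kt .$$

This function has complex poles, so it is not an exponential polynomial. Every nonzero coefficient is therefore identified in every dimension. On the other hand, $|\lambda-S_K|\le3^{-K}$, and $S_K\ge1/3$ for $K\ge2$. Hence $\delta_K\le3^{1-K}$, and Theorem 3.5 gives

$$n_p\ge3^{p-6}/8\qquad(p\ge7).$$

With $27$ temporal covariates, more than $10^9$ subjects are needed in the worst case to learn one sign.

## 5 Remarks and Conclusion

For autonomous dynamics and a nonzero coefficient, the parametric drift and the information at time zero can always be dispensed with precisely when the baseline is not an exponential polynomial. Theorem 3.5 shows that doing so can be very costly when there are many temporal covariates.

### 5.1 Censoring and Strata

Suppose that censoring is independent of $(Z,T)$ and that censoring times are recorded. Then $f$ is identified wherever the censoring survival function is positive, and Theorem 3.1 applies on that interval.

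Fixed categorical covariates can be handled by stratification, with a separate drift and initial density in each stratum. The medical cost application of ZZZ has one temporal covariate, the log charge. If its coefficient is nonzero and $\operatorname{ord}(\lambda)>3$, Theorem 3.1 identifies that coefficient and each stratum baseline. It therefore also identifies the hazard ratios between strata.

### 5.2 Time-dependent Drifts

Autonomy cannot simply be dropped. Take any baseline $\lambda$, coefficient $1$, drift $q(z,t)=\lambda(t)$ and initial density $\exp(z-e^z)$. The density at risk is $\exp(z-e^z-\int_0^t\lambda)$. The observed law is then the same as under baseline $\lambda$, coefficient $0$, drift $0$ and initial density $\exp(2z-e^z)$.

The theorem of ZZZ allows parametric time dependence and exponential polynomial baselines, so Theorem 3.1 does not contain it. Our negative results concern the model without their restrictions.

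### 5.3 Open Problems

For an unknown baseline, the bounds on $p^*$ in Corollary 3.4 differ by a factor of about two. We also prove no convergence rate for fixed $p$, and no upper bound on $n_p$ beyond finiteness.

## Appendix

### A.1 Proof for Theorem 3.1

By A1–A3 and (2.2), the function $\ell$ and its spatial gradient $\nabla\ell$ are jointly continuous. For $s,t\ge0$ with $t+s<\tau$,

$$\ell(\psi_sz,t+s)=\ell(z,t)-\int_0^s\big\{\operatorname{div}q(\psi_rz)+\lambda(t+r)e_b(\psi_rz)\big\}\,dr.\tag{A.1}$$

Moreover, $\ell(\psi_sz,t+s)-\ell(z,t+s)=s\,q(z)^T\nabla\ell(z,t)+o(s)$ as $s\downarrow0$. Since $\lambda$ is right-continuous, $\ell$ has a right derivative in $t$ everywhere, and

$$\partial_t^+\ell+q^T\nabla\ell+\operatorname{div}q=-\lambda(t)e_b(z).\tag{A.2}$$

The first lemma is a local form of the classical result on translates.

**Lemma A.1.** *Let $t_0,s_0>0$ and $I=[0,t_0]$, and let $F$ be continuous on $[0,t_0+s_0]$. Suppose that a finite-dimensional space $V\subset C(I)$ contains $F(\cdot+s)|_I$ for all $s\in[0,s_0]$. Then $F|_I$ is an exponential polynomial of order at most $\dim V$.*

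*Proof.* For $\zeta\in C_c^\infty(0,s_0)$, define $F_\zeta(t)=\int F(t+s)\zeta(s)\,ds$ on $I$. Since $V$ is closed, these functions form a subspace $U$ of $V$. They are smooth and satisfy $F_\zeta'=-F_{\zeta'}$, so differentiation maps $U$ into itself. The function $F|_I$ is a uniform limit of elements of $U$, and hence belongs to $U$. Now apply the Cayley–Hamilton theorem to differentiation on $U$. ∎

The next lemma is the main step. It shows that all small translates of the baseline lie in a space generated by $\nabla\ell$ at finitely many points.

**Lemma A.2.** *Let $\Omega$ be a model in dimension $p$. Let $D:\mathbb R^p\to\mathbb R^p$ and $h_0,\dots,h_k:\mathbb R^p\to\mathbb R$ be continuous, with $h_1,\dots,h_k$ linearly independent. Suppose that*

$$D(z)^T\nabla\ell(z,t)=h_0(z)+\sum_{j=1}^kh_j(z)F_j(t)\quad\text{on }\mathbb R^p\times[0,\tau),\tag{A.3}$$

*where $F_1=\lambda$. Then every $F_j$ is an exponential polynomial of order at most $kp+1$.*

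*Proof.* By linear independence there are points $z_1,\dots,z_k$ such that the matrix $H(s)=\big(h_j(\psi_sz_i)\big)_{i,j}$ is invertible at $s=0$. Evaluating (A.3) at these points shows that every $F_j$ is continuous.

Fix $t_0\in(0,\tau)$ and put $I=[0,t_0]$. Choose $s_0>0$ so that $t_0+s_0<\tau$ and $H(s)$ is invertible on $[0,s_0]$. Let $V\subset C(I)$ be spanned by the constant $1$ and the components of $\nabla\ell(z_i,\cdot)$ for $i\le k$. Then $\dim V\le kp+1$.

Let $J_s(z)$ be the Jacobian matrix of $\psi_s$ at $z$, which is invertible. Differentiating (A.1) in $z$ gives

$$J_s(z)^T\nabla\ell(\psi_sz,t+s)=\nabla\ell(z,t)-\int_0^sJ_r(z)^T\big\{(\nabla\operatorname{div}q)(\psi_rz)+\lambda(t+r)e_b(\psi_rz)\,b\big\}\,dr .$$

Set $z=z_i$ and take the inner product with $\xi_i(s)=J_s(z_i)^{-1}D(\psi_sz_i)$. The left side becomes the left side of (A.3) at $(\psi_sz_i,t+s)$. Therefore

$$\sum_jH_{ij}(s)F_j(t+s)=\xi_i(s)^T\nabla\ell(z_i,t)+a_i(s)-\int_0^s\Gamma_i(s,r)F_1(t+r)\,dr.\tag{A.4}$$

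Here $a_i(s)$ does not depend on $t$, and the kernel $\Gamma_i(s,r)=e_b(\psi_rz_i)\,b^TJ_r(z_i)\xi_i(s)$ is continuous.

As functions of $t\in I$, the first two terms on the right of (A.4) belong to $V$. Put

$$R(s)=\max_j\operatorname{dist}\big(F_j(\cdot+s)|_I,\,V\big),$$

with distance taken in the supremum norm. The function $R$ is continuous, and distance to $V$ is a continuous seminorm. Both $H^{-1}$ and the $\Gamma_i$ are bounded for $0\le r\le s\le s_0$. Hence (A.4) gives

$$R(s)\le C\int_0^sR(r)\,dr\qquad(0\le s\le s_0).$$

By Gronwall's inequality, $R\equiv0$. Lemma A.1 now gives the conclusion on $I$. Exponential polynomials that agree on an interval agree everywhere, so we may let $t_0\uparrow\tau$. ∎

**Proof of the theorem.** The densities $f$ and $\tilde f$ agree almost everywhere. They are continuous in $z$ and right-continuous in $t$, so they agree everywhere. With $\kappa=\log(\tilde\lambda/\lambda)$, this reads

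$$\tilde\ell(z,t)=\ell(z,t)+(b-\tilde b)^Tz-\kappa(t).$$

In particular, $\kappa$ is continuous and has a right derivative $\nu$ everywhere. Subtract (A.2) for $\Omega$ from (A.2) for $\tilde\Omega$. With $D=\tilde q-q$ and $h_0=-\operatorname{div}D-(b-\tilde b)^T\tilde q$, we obtain

$$D(z)^T\nabla\ell(z,t)=h_0(z)+e_b(z)\lambda(t)-e_{\tilde b}(z)\tilde\lambda(t)+\nu(t).\tag{A.5}$$

We will use two standard facts. Exponentials with distinct coefficient vectors are linearly independent. A continuous function with a continuous right derivative is a primitive of that derivative.

Suppose that $b\ne\tilde b$. We consider three situations.

*(a) Both $b$ and $\tilde b$ are nonzero.* Apply Lemma A.2 with $k=3$, using $(h_1,h_2,h_3)=(e_b,-e_{\tilde b},1)$ and $(F_1,F_2,F_3)=(\lambda,\tilde\lambda,\nu)$. It shows that $\lambda$, $\tilde\lambda$ and $\nu$ are exponential polynomials, and hence so is $\kappa$.

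The identity $\tilde\lambda=\lambda e^\kappa$ then extends to $\mathbb C$. Thus $\lambda$ and $\tilde\lambda$ are nonzero entire functions of exponential type with the same zeros and multiplicities. By Hadamard's factorization theorem, the zeros determine such a function up to the exponential of an affine function. So $\kappa$ is affine and $\nu$ is constant.

Absorb this constant into $h_0$ and apply Lemma A.2 again, now with $k=2$. This gives $\operatorname{ord}(\lambda)\le2p+1$.

*(b) $b\ne0$ and $\tilde b=0$.* Apply Lemma A.2 with $(h_1,h_2)=(e_b,1)$ and $(F_1,F_2)=(\lambda,\nu-\tilde\lambda)$. Again $\operatorname{ord}(\lambda)\le2p+1$.

The lemma also shows that $\nu-\tilde\lambda$ is an exponential polynomial. It is the right derivative of the continuous function $\rho_2(t)=\kappa(t)-\int_0^t\tilde\lambda$, which is therefore an exponential polynomial too. Since $\tilde b=0$, the density of $T$ is

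$$\tilde\lambda(t)\exp\Big(-\int_0^t\tilde\lambda\Big)=\lambda(t)e^{\rho_2(t)}.$$

*(c) $\kappa$ is constant.* Then $\nu=0$, and (A.5) has the form (A.3) with $k=1$ and $h_1=e_b-e^\kappa e_{\tilde b}\not\equiv0$. Hence $\operatorname{ord}(\lambda)\le p+1$.

Case 1 of the theorem contradicts (a) and (b). Case 2 contradicts (b) with the two models interchanged. Case 3 contradicts (c). So $\tilde b=b$ in every case.

It follows that $\lambda u=\tilde\lambda\tilde u$. Both $u(\cdot,t)$ and $\tilde u(\cdot,t)$ integrate to $P(T>t)>0$, so $\lambda=\tilde\lambda$ and $u=\tilde u$. Taking $t=0$ gives $\pi=\tilde\pi$. ∎

### A.2 Proof for Theorem 3.2

We have $P_\Omega\chi_j=\int\pi(z)I_{\Omega,j}(z)\,dz$, where

$$I_{\Omega,j}(z)=\int_0^\tau\chi_j(\psi_sz,s)\,\lambda(s)e_b(\psi_sz)\exp\Big(-\int_0^s\lambda(r)e_b(\psi_rz)\,dr\Big)ds$$

is bounded by $1$ in absolute value. If $\Omega_k\to\Omega$, the trajectories starting at a fixed $z$ converge uniformly on compact time intervals. Since $\chi_j$ has compact support, $I_{\Omega_k,j}(z)\to I_{\Omega,j}(z)$. Dominated convergence and $\pi_k\to\pi$ in $L^1$ show that $\Omega\mapsto P_\Omega$ is continuous for $\Delta$. In particular, the estimator (2.3) is well defined.

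The pairs $(\Omega,\tilde\Omega)\in\Theta^2$ with $|b-\tilde b|+\int_0^t|\lambda-\tilde\lambda|\ge\varepsilon$ form a compact set. By Theorem 3.1, $\Delta(P_\Omega,P_{\tilde\Omega})$ does not vanish on this set, so it is at least some $\eta>0$ there.

Under any $\Omega\in\Theta$ we have $E\Delta(\mathbb P_n,P_\Omega)\le n^{-1/2}$. Then (2.3) gives $E\Delta(P_{\hat\Omega},P_\Omega)\le3n^{-1/2}$. By Markov's inequality, the probability in the theorem is at most $3/(\eta\sqrt n)$. ∎

### A.3 Proof for Theorem 3.3 and Corollary 3.4

Put $G(x)=\Phi(x+\beta)-\Phi(x)$. We use the identity

$$e^{\beta x+\beta^2/2}\phi(x+\beta)=\phi(x).\tag{A.6}$$

It shows that $G'(x)=B_\beta(x)\phi(x+\beta)$, while $G(x)=A_\beta(x)\phi(x+\beta)$ by definition.

*Regularity.* Conditions A2 and A3 are clear, and $q_\beta$ is $C^2$. The coordinates $v$ and $w$ evolve on their own and exist for all times. If $\beta=0$, then $(x,y)$ is constant. If $\beta\ne0$, then $G$ never vanishes, and along a trajectory

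$$\frac d{dt}\Big(\log|G(x)|-\frac{|y|^2}2\Big)=e^{\gamma^Tw}\,c(v)^Ty\,\Big(\frac{G'(x)}{G(x)}A_\beta(x)-B_\beta(x)\Big)=0 .$$

By the mean value theorem, $G(x)=\beta\phi(x^*)$ for some $x^*$ with $|x^*-x|\le|\beta|$. So $(x^*)^2+|y|^2$ is constant along the trajectory, and

$$|(x(t),y(t))|\le|(x(0),y(0))|+2|\beta|.\tag{A.7}$$

No solution can blow up in either time direction, which proves A1.

*The density at risk.* We claim that it equals

$$u_\beta(z,t)=\phi(x+\beta)\,\phi(v-t)\,\phi_N\big(y-m(t-v)\big)\,u^W(w,t).\tag{A.8}$$

This function equals $\pi_\beta$ at $t=0$. Its logarithm $L$ is $C^1$, because $\rho$ is continuous. The two middle factors of (A.8) depend on $(v,t)$ only through $t-v$. Hence (A.2) for $u^W$ gives

$$\partial_tL+\partial_vL+(q^W)^T\nabla_wL+\operatorname{div}_wq^W=-\rho(t)e^{\gamma^Tw}.$$

Write $q_x$ and $q_y$ for the $x$ and $y$ components of $q_\beta$. Then

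$$
\begin{aligned}
q_x\,\partial_xL+\partial_xq_x&=e^{\gamma^Tw}B_\beta(x)\,c(v)^Ty,\\
q_y^T\nabla_yL+\operatorname{div}_yq_y&=e^{\gamma^Tw}B_\beta(x)\,c(v)^T\big(m(t-v)-y\big).
\end{aligned}
$$

By (3.1), these two lines add up to $e^{\gamma^Tw}B_\beta(x)\rho(t)$. Therefore

$$\partial_tL+q_\beta^T\nabla L+\operatorname{div}q_\beta=-\rho(t)e^{\gamma^Tw}\big(1-B_\beta(x)\big)=-\lambda_\beta(t)\,e_{b_\beta}(z).$$

Integrating this equation along $r\mapsto(\psi_{r-t}z,r)$ shows that $L$ is given by (2.2). This proves the claim.

*The observed law.* By (2.1), (A.6) and (A.8), the observed density is

$$\rho(t)\,e^{\gamma^Tw}\,\phi(x)\,\phi(v-t)\,\phi_N\big(y-m(t-v)\big)\,u^W(w,t).$$

It does not involve $\beta$, which proves Theorem 3.3.

The lower bounds in Corollary 3.4 follow from cases 1 and 3 of Theorem 3.1. For the upper bounds, assume $N<\infty$ and take $d=0$ and $\rho=e^{-1/2}\lambda$. Then $\Omega_1$ and $\Omega_{-1}$ have dimension $N+2$, baseline $\lambda$, opposite nonzero coefficients and the same observed law. ∎

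### A.4 Proof for Theorem 3.5

**Lemma A.3.** *Suppose that two models $\Omega_{(0)}$ and $\Omega_{(1)}$ differ only in their baselines, and that $|\lambda_{(1)}/\lambda_{(0)}-1|\le\delta\le\frac12$. Then*

$$\operatorname{TV}\big(P_{\Omega_{(0)}}^n,P_{\Omega_{(1)}}^n\big)\le\sqrt{n/2}\;\delta .$$

*Proof.* Put $g=\lambda_{(1)}/\lambda_{(0)}-1$. In both models the observation is the same function of $(Z(0),T\wedge\tau)$. For this pair, the log likelihood ratio of the first model to the second is

$$-1\{T<\tau\}\log\big(1+g(T)\big)+\int_0^{T\wedge\tau}g(t)\lambda_{(0)}(t)e_b(Z(t))\,dt .$$

Under the first model, Fubini's theorem shows that the integral has expectation $E[g(T)1\{T<\tau\}]$. The Kullback–Leibler divergence is therefore

$$E\big[1\{T<\tau\}\{g(T)-\log(1+g(T))\}\big]\le\delta^2,$$

because $a-\log(1+a)\le a^2$ for $a\ge-\frac12$. Data processing, additivity over the sample and Pinsker's inequality $\operatorname{TV}\le\sqrt{\mathrm{KL}/2}$ give the result. ∎

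**Proof of part 1.** We show that every sequence $\Omega_k$ in $\mathcal R_p$ has a subsequence converging to a model.

We may assume that $b_k$ is constant. By (3.3) and the Arzelà–Ascoli theorem, we may also assume that $q_k\to q$ in $C^2_{\rm loc}$. The bound on trajectories passes to each solution of the limiting equation on its interval of existence. Hence $q$ satisfies A1.

By Markov's inequality, the ball of radius $\sqrt{2Mp}$ about the origin has $\pi_k$-mass between $\frac12$ and $1$. The oscillation of $\log\pi_k$ on this ball is bounded uniformly in $k$, so $\log\pi_k(0)$ is bounded. Along a further subsequence, $\log\pi_k$ converges in $C^1_{\rm loc}$ to a limit $\log\pi$. The moment bound gives tightness, so $\pi$ is a probability density and $\pi_k\to\pi$ in $L^1$. Hence $\pi$ satisfies A2.

The closure of $\mathcal R_p$ is therefore a compact set of models. Each of them has a nonzero coefficient and baseline $\lambda$. Theorem 3.2 with $\varepsilon=\beta$ gives $n_p<\infty$.

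**Proof of part 2.** Write the periodic function as $\sum_{k\ge0}\alpha_k\cos(k\omega t-\theta_k)$, with $\alpha_k\ge0$ and $\theta_0=0$. Put $\rho=e^{-\beta^2/2}S_K$ and $\sigma_k=(e^{-\beta^2/2}\alpha_k)^{1/2}$. Then (3.1) holds with $N=2K+1$ and

$$
\begin{aligned}
c(s)&=\Big(\sigma_0,\ \big(\sigma_k\cos(k\omega s-\theta_k),\,-\sigma_k\sin(k\omega s-\theta_k)\big)_{1\le k\le K}\Big),\\
m(r)&=\Big(\sigma_0,\ \big(\sigma_k\cos k\omega r,\ \sigma_k\sin k\omega r\big)_{1\le k\le K}\Big).
\end{aligned}
$$

Take $d=p-N-2\in\{0,1\}$, $\gamma=0$, $q^W=0$ and $\pi^W$ standard normal. Let $\Omega^\pm$ be the models $\Omega_{\pm\beta}$ of (3.2), with their common baseline $S_K$ replaced by $\lambda$.

We first check that $\Omega^\pm\in\mathcal R_p$. For each $j$, both $|c^{(j)}|^2$ and $|m^{(j)}|^2$ are at most $\sum_k\alpha_k(1+k\omega)^{2j}$. This sum is finite and does not depend on $K$. Next,

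$$A_\beta(x)=\int_0^\beta\exp\big((\beta-s)x+(\beta^2-s^2)/2\big)\,ds,$$

and the same formula holds with $-\beta$ in place of $\beta$. So $A_{\pm\beta}$, $B_{\pm\beta}$ and their first three derivatives are bounded by a constant times $e^{\beta|x|}$.

These estimates and (3.2) give the bounds on $\nabla^jq$ and $\nabla^j\log\pi$ in (3.3), with a constant independent of $p$. By (A.7), $|\psi_tz|\le|z|+2\beta+|t|$. Finally, $E|Z(0)|^2\le p+\beta^2+\sup|m|^2$. Thus $\Omega^\pm\in\mathcal R_p$ whenever $M\ge M_0$, for some $M_0$ independent of $p$.

We now use Le Cam's two-point argument (see Tsybakov, 2009, Chapter 2). By Theorem 3.3, the models $\Omega_{\pm\beta}$ have a common observed law $Q$. By Lemma A.3, each of $P^n_{\Omega^\pm}$ lies within total variation distance $\sqrt{n/2}\,\delta_K$ of $Q^n$. Every estimator therefore satisfies

$$P^n_{\Omega^+}(\check b_1\le0)+P^n_{\Omega^-}(\check b_1\ge0)\ge1-\sqrt{2n}\,\delta_K .$$

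If both error probabilities are at most $\frac14$, then $n\ge1/(8\delta_K^2)$.

**Proof of part 3.** The Fourier coefficients of a periodic $C^\infty$ function decay faster than every power. Those of a periodic real analytic function decay geometrically. Since the function is bounded away from zero, $S_K$ is positive for large $K$, and $\delta_K$ has the corresponding decay. Part 2 completes the proof. ∎
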